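# Sharp Limits on the Demicontractive Constant for Dual-Variable Split Common Fixed Point Algorithms with a Lipschitz Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhao solved the split common fixed point problem for demicontractive operators $U$ and $T$ by two self-adaptive algorithms with a dual parameter $\lambda\in(0,1]$. We keep their iterations, assume that $I-U$ is $L$-Lipschitz, and allow the demicontractive constant $\beta_1$ of $U$ to reach or exceed $1$. Divergent examples in $\mathbb R^3$, matched by convergence theorems under the usual demiclosedness assumption, determine the admissible parameter region in closed form, apart from boundary cases. For $\beta_1=1$, convergence can be guaranteed with a positive relaxation parameter exactly when $\lambda>2$. With positive parameters, the supremum of the attainable constants $\beta_1$ is $1+\sqrt6/(8L)$. With negative parameters allowed, it is $1+2/L$. We also obtain the exact stepsize region of the unconstrained optimistic gradient method for Lipschitz operators with a weak Minty solution.

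**Keywords.** Counterexample; Demicontractive operators; Dual variable; Split common fixed point problem; Weak Minty condition.

## 1. Introduction

All Hilbert spaces below are real, and $\mathrm{Fix}(U)$ is the fixed point set of a mapping $U$. For any real $\beta$, we call $U$ *$\beta$-demicontractive* if $\mathrm{Fix}(U)\ne\emptyset$ and
$$\langle x-Ux,x-p\rangle\ge\frac{1-\beta}{2}\|x-Ux\|^2\quad\text{for all }x\text{ and all }p\in \mathrm{Fix}(U). \tag{1.1}$$
The usual definition requires $\beta<1$. The value $\beta=1$ gives the quasi-pseudocontractive mappings. We write $U_\alpha=(1-\alpha)I+\alpha U$.

Given mappings $U$ on $H_1$ and $T$ on $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split common fixed point problem (SCFP) asks for a point of
$$\Gamma=\{x\in \mathrm{Fix}(U):Ax\in \mathrm{Fix}(T)\}.$$
The problem goes back to Censor and Segal [1]. Cui and Wang [2] treated demicontractive operators with a stepsize that does not involve $\|A\|$. Borrowing the dual variable of Chen, Huang and Zhang [3], Wang and Zhao [4] then studied the iteration
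$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T_\alpha)Ax_k,\\ v_{k+1}=(I-U_\alpha)(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1},\end{cases}\qquad \gamma_k=\frac{\rho_k\|(I-T_\alpha)Ax_k\|^2}{\|A^*(I-T_\alpha)Ax_k\|^2}, \tag{1.2}$$
where $y_k=x_k$ if $Ax_k\in\mathrm{Fix}(T)$. They proved weak convergence when $U$ and $T$ have constants $\beta_1,\beta_2<1$, with $0<\lambda\le1$ and $0<\alpha<(1-\beta_1)/2$. They also proved strong convergence of a viscosity variant.

We ask how far $\beta_1$ can be raised without changing the iteration. Existing results suggest little room. For the underlying convex primal-dual method, the dual parameter can be increased only to $4/3$ [5]. Lipschitz quasi-pseudocontractive operators are normally handled by a different step, which evaluates the operator twice; see Yao, Liou and Yao [6].

The dual variable, however, changes its role when $\lambda$ is large. Put $F=I-U$, $\tau=\alpha\lambda$ and $\sigma=\alpha(\lambda-1)$. If $T=I$, the points $z_k=y_k+(1-\lambda)v_k$ satisfy
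$$z_{k+1}=z_k-(\tau+\sigma)Fz_k+\sigma Fz_{k-1}. \tag{1.3}$$
For $\sigma>0$, this is the generalized optimistic gradient method, which originates with Popov [7]; see also [8]. Moreover, (1.1) with $\beta\ge1$ is the weak Minty condition of [9], with constant $\delta=(\beta-1)/2$.

For $L$-Lipschitz $F$, the widest range known to us for (1.3) is $\delta<1/(2L)$, due to Böhm [10]. Alacaoglu, Kim and Wright [11] reached $\delta<1/L$ with inner loops that approximate a resolvent. The local, eigenvalue-based stability of (1.3) was described in [12]. These results do not allow for the self-adaptive step in $T$, which turns out to change the admissible region.

We find that region for both algorithms of [4], apart from boundary cases. It gives necessary and sufficient conditions on $\beta_1$ (Theorem 5.1). It also shows that (1.3) itself covers every $\delta<1/L$, with one evaluation per iteration (Theorem 5.2). Our method follows the control-theoretic practice of combining quadratic constraints and testing them on rotations [13, 14, 15]. The additional ingredient is to place the rotation on a thin cone. The axis of the cone transfers slack between the inequalities (1.1) for $U$ and for $T$, at a negligible cost in the Lipschitz constant.

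Section 2 fixes the setting and states the parameter conditions. Section 3 constructs the divergent examples. Section 4 proves the matching convergence theorems, and Section 5 derives the thresholds.

## 2. Preliminaries

Fix $\beta_1\in\mathbb R$, $\beta_2<1$ and $L>0$. An *instance* is an SCFP with the following properties:

(A1) $A\ne0$ and $\Gamma\neq\emptyset$;

(A2) $U$ is $\beta_1$-demicontractive and $F=I-U$ is $L$-Lipschitz;

(A3) $T$ is $\beta_2$-demicontractive;

(A4) $I-U$ and $I-T$ are demiclosed at the origin. For $U$, this means that $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $x=Ux$.

The parameters $\alpha,\lambda,\rho_k$ are real numbers such that, for some constants $b_0$ and $b$,
$$\alpha\lambda>0,\qquad 0<b_0\le b_k:=\frac{2\alpha\rho_k}{1-\beta_2}\le b<2 .$$
Thus they are either all positive, as in [4], or all negative.

**Algorithm 2.1.** [4] Choose $x_0,v_0\in H_1$ and iterate (1.2).

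**Algorithm 2.2.** [4] Choose $x_0,v_0\in H_1$, a contraction $f$ on $H_1$, and $\theta_k\in(0,1)$ with $\theta_k\to0$ and $\sum\theta_k=\infty$. Let $(\bar x_k,\bar v_k)$ be the result of one step of (1.2) from $(x_k,v_k)$, and set
$$x_{k+1}=\theta_kf(x_k)+(1-\theta_k)\bar x_k,\qquad v_{k+1}=\theta_kf(v_k)+(1-\theta_k)\bar v_k .$$

Throughout, we use the abbreviations
$$\tau=\alpha\lambda,\quad \sigma=\alpha(\lambda-1),\quad \delta=\frac{\beta_1-1}2,\quad \nu=\frac b{2-b},$$
$$m=2\sigma-\tau-2\delta=\alpha(\lambda-2)+1-\beta_1 .$$
With $u_k=v_k/\alpha$ and $d_k=x_k-y_k$, iteration (1.2) reads
$$z_k=x_k-d_k-\sigma u_k,\qquad u_{k+1}=Fz_k,\qquad x_{k+1}=x_k-d_k-\tau Fz_k. \tag{2.1}$$

For $0<m\le4\sigma$, define
$$P=\sigma+\frac\tau2,\qquad Q=\tau\Big(\sigma-\frac m4\Big),\qquad B=P^2+\frac{\tau Q}m=\sigma^2+\sigma\tau+\frac{\sigma\tau^2}m,$$
$$M=\begin{cases}P+\sqrt{\nu Q},&\nu m^2P^2\ge\tau^2Q,\\[1mm] \sqrt{(1+\nu m/\tau)B},&\nu m^2P^2<\tau^2Q.\end{cases} \tag{2.2}$$
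Minimizing $\nu P^2w+Q/w$ over $w$ shows that
$$M^2=\inf_{0<w<m/\tau}(1+\nu w)\Big(P^2+\frac Qw\Big). \tag{2.3}$$
In particular, $M\ge P>\sigma$. The conditions for convergence and divergence are:

**(C)** $m>\max\{0,4\sigma\}$; or $0<m\le4\sigma$ and $LM<1$.

**(D)** $m<0$; or $m=0<\sigma$; or $0<m<4\sigma$ and $LM>1$.

Parameters that satisfy neither condition have $LM=1$ or $m=\max\{0,4\sigma\}$. We do not decide these boundary cases, and Section 5 does not need them. The parameters of [4] satisfy the first alternative of (C).

**Lemma 2.1.** [16] *Let $S$ be a nonempty subset of a Hilbert space. If $\lim\|x_k-p\|$ exists for each $p\in S$ and all weak cluster points of $\{x_k\}$ belong to $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

**Lemma 2.2.** [17] *Let $s_k,\eta_k\ge0$ and $\lambda_k\in(0,1)$ satisfy*
$$s_{k+1}\le(1-\lambda_k)s_k+\lambda_k\delta_k,\qquad s_{k+1}\le s_k-\eta_k+\mu_k,$$
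*where $\sum\lambda_k=\infty$ and $\mu_k\to0$. If $\limsup\delta_{k_l}\le0$ along every subsequence with $\eta_{k_l}\to0$, then $s_k\to0$.*

The next estimates are essentially those of [4].

**Lemma 2.3.** *In both algorithms $d_k$ is well defined, and there is a constant $C$ such that*
$$\langle x_k-p,d_k\rangle\ge\frac1b\|d_k\|^2\quad(p\in\Gamma),\qquad\|(I-T)Ax_k\|\le C\|d_k\|.$$

*Proof.* Let $r=(I-T)Ax_k$. If $r=0$, then $d_k=0$. Otherwise (1.1) gives $\langle x_k-p,A^*r\rangle\ge\frac{1-\beta_2}2\|r\|^2>0$. Hence $A^*r\neq0$ and
$$d_k=b_k\frac{1-\beta_2}{2}\frac{\|r\|^2}{\|A^*r\|^2}A^*r .$$
Therefore $\langle x_k-p,d_k\rangle\ge\|d_k\|^2/b_k$ and $\|d_k\|\ge b_0(1-\beta_2)\|r\|/(2\|A\|)$. □

## 3. The Divergence Theorem

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. We call a self-mapping of $\mathbb R^3$ *symmetric* if it commutes with every map
$$J(\xi,s)=g(\zeta\xi,s),\qquad g>0,\ |\zeta|=1. \tag{3.1}$$
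We first build such a mapping with a prescribed value near the axis.

**Lemma 3.1.** *Let $\delta',t\in\mathbb R$, $L'>0$ and $\xi_0,\eta_0\in\mathbb C$ satisfy*
$$|\eta_0|<L'|\xi_0|,\qquad\kappa_0:=\operatorname{Re}(\xi_0\bar\eta_0)+\delta'|\eta_0|^2+t>0 .$$
*Let $Z_\varepsilon=(\xi_\varepsilon,s_\varepsilon)$ and $Y_\varepsilon=(\eta_\varepsilon,t_\varepsilon)$ be points such that, as $\varepsilon\downarrow0$,*
$$\xi_\varepsilon/\varepsilon\to\xi_0,\quad s_\varepsilon\to1,\quad\eta_\varepsilon/\varepsilon\to\eta_0,\quad t_\varepsilon/\varepsilon^2\to t .$$
*Then, for every sufficiently small $\varepsilon$, there is a symmetric $L'$-Lipschitz mapping $\Phi$ with $\Phi Z_\varepsilon=Y_\varepsilon$ and*
$$\langle\Phi z,z\rangle+\delta'\|\Phi z\|^2>0\quad\text{for all }z\ne0. \tag{3.2}$$

*Proof.* Put $a=|\xi_\varepsilon|/s_\varepsilon=O(\varepsilon)$ and $\varphi_0=\eta_0/\xi_0$. For $z=(\xi,s)$, let
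$$r=|\xi|,\qquad h=\max\{0,\min\{r,2as-r\}\},\qquad\psi(z)=(\operatorname{Re}\varphi_0)\,rh+\delta'|\varphi_0|^2h^2 .$$
Where $h>0$, we have $s>0$, $0<r<2as$ and $h\le as$. Define
$$\kappa=\frac{t_\varepsilon}{s_\varepsilon}+\frac{\psi(Z_\varepsilon)}{s_\varepsilon^2},\qquad\varphi=\frac{\eta_\varepsilon}{\xi_\varepsilon}-\kappa,\qquad \Phi z=\kappa z+\Big(\varphi h\frac{\xi}{r},\,-\frac{\psi(z)}s\Big),$$
where the last vector is taken to be zero if $h=0$. This mapping is symmetric. At $Z_\varepsilon$ we have $h=r$, so $\Phi Z_\varepsilon=Y_\varepsilon$, $\kappa/\varepsilon^2\to\kappa_0$ and $\varphi\to\varphi_0$.

For fixed $s$, the function $h$ is $1$-Lipschitz in $r$, and $0\le h\le r$. Thus, for two points at the same height whose planar parts make an angle $\omega$,
$$\Big|h\frac\xi r-h'\frac{\xi'}{r'}\Big|^2=(h-h')^2+2hh'(1-\cos\omega)\le|\xi-\xi'|^2 .$$
Also, $h$ is $2a$-Lipschitz in $s$. The functions $rh/s$ and $h^2/s$, extended by zero outside $\{h>0\}$, are continuous. On $\{h>0\}$ they are piecewise smooth with gradients $O(a)$, so they are $O(a)$-Lipschitz on $\mathbb R^3$. Hence the Lipschitz constant of $\Phi$ is at most $|\varphi|+O(\varepsilon)$, which is less than $L'$ for small $\varepsilon$.

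Finally, uniformly in $z$,
$$\langle\Phi z,z\rangle=\kappa\|z\|^2+(\operatorname{Re}\varphi)rh-\psi(z),\qquad\|\Phi z\|^2=|\varphi|^2h^2+O(\varepsilon^3)\|z\|^2 .$$
Both $rh$ and $h^2$ are $O(\varepsilon^2)\|z\|^2$. The left side of (3.2) is therefore $(\kappa_0+o(1))\varepsilon^2\|z\|^2$, uniformly in $z$. □

**Theorem 3.1.** *Suppose that (D) holds and $b_k\equiv b$. There is an instance with*
$$H_1=H_2=\mathbb R^3,\quad A=I,\quad T\text{ Lipschitz},\quad \mathrm{Fix}(U)=\mathrm{Fix}(T)=\{0\},$$
*and there are $x_0\ne0$, $v_0$ and $g>1$, such that Algorithm 2.1 gives $\|x_k\|=g^k\|x_0\|$. From the same starting point, Algorithm 2.2 with $f=0$ gives $\|x_k\|\to\infty$ for every admissible sequence $\{\theta_k\}$.*

*Proof.* First, we find $\chi\in(0,4]$ and $D\ge0$, with $D\ne\tau$, such that
$$D^2<\nu\tau(\sigma\chi-m),\qquad L\Big(D+\sqrt{\tau^2+\sigma(\sigma+\tau)\chi}\Big)>\sqrt\chi. \tag{3.3}$$
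If $m<0$ or $m=0<\sigma$, take $D=0$ and $\chi$ small.

Otherwise $0<m<4\sigma$ and $LM>1$. Let $t=P$ in the first case of (2.2), and $t=\sqrt{B/(1+\nu m/\tau)}$ in the second. In both cases
$$P\le t<\sqrt B,\qquad t+\sqrt{(\nu m/\tau)(B-t^2)}=M .$$
Define $\chi$ by $\tau^2/\chi+\sigma(\sigma+\tau)=t^2$. Then $0<\chi\le4$ and
$$\nu\tau(\sigma\chi-m)=\chi\,(\nu m/\tau)(B-t^2)>0 .$$
Any $D\neq\tau$ slightly below the square root of this number satisfies (3.3).

Next, we construct a planar rotation. Choose $|\zeta|=1$ with $|1-\zeta|^2=\chi$. The number $W=\tau+\sigma(1-\bar\zeta)$ has $|W|^2=\tau^2+\sigma(\sigma+\tau)\chi$. Choose $d\in\mathbb C$ with $|d|=D$ and $|\zeta d+W|=D+|W|$, and put
$$x=\frac{d+\tau}{1-\zeta}\ne0,\qquad z=x-d-\sigma\bar\zeta .$$
Then $(1-\zeta)z=\zeta d+W$, so (3.3) gives $L|z|>1$. Set
$$S_T=\operatorname{Re}(x\bar d)-D^2/b,\qquad S_U=\operatorname{Re}z+\delta .$$
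Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$ and $2\operatorname{Re}\zeta=2-\chi$, we obtain
$$\begin{aligned}2(S_T+\tau S_U)&=|d+\tau|^2-\frac{2D^2}b-2\tau\operatorname{Re}d-\tau\sigma(2-\chi)+2\tau\delta\\&=-\frac{D^2}\nu+\tau(\sigma\chi-m)>0 .\end{aligned}$$
One of $S_T$ and $S_U$ may be negative, and the third coordinate repairs this. By the last inequality, we can choose $t_T,t_U\in\mathbb R$ with
$$S_T+t_T>0,\qquad S_U+t_U>0,\qquad t_T+\tau t_U<0. \tag{3.4}$$

Now let $g=1-\varepsilon^2(t_T+\tau t_U)>1$, let $J$ be given by (3.1), and define
$$x_0=\Big(\varepsilon\frac{d+\tau}{1-g\zeta},1\Big),\quad d_0=(\varepsilon d,\varepsilon^2t_T),\quad Y=(\varepsilon,\varepsilon^2t_U),\quad z_0=x_0-d_0-\sigma J^{-1}Y .$$
These vectors satisfy
$$x_0-d_0-\tau Y=Jx_0. \tag{3.5}$$
As $\varepsilon\downarrow0$, the planar parts of $x_0/\varepsilon$ and $z_0/\varepsilon$ tend to $x$ and $z$, and the last coordinates of $x_0$ and $z_0$ tend to $1$.

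By (3.4) and $L|z|>1$, Lemma 3.1 applies twice for small $\varepsilon$. With $\delta'=\delta$ and $L'=L$, it gives a symmetric mapping $F$ with $Fz_0=Y$. With $\delta'=-1/b$ and any $L'>D/|x|$, it gives a symmetric mapping $\Phi$ with $\Phi x_0=d_0$. Put
$$U=I-F,\qquad T=I-\frac{2}{b(1-\beta_2)}\Phi .$$
By (3.2), both fixed point sets equal $\{0\}$, and (A2) and (A3) hold. Condition (A4) follows from continuity. Since $A=I$ and $b_k=b$, we have $d_k=\Phi x_k$.

Finally, take $v_0=\alpha J^{-1}Y$. By (2.1), (3.5) and symmetry, induction gives
$$x_k=J^kx_0,\qquad u_k=J^{k-1}Y .$$
Hence $\|x_k\|=g^k\|x_0\|$. One step of (1.2) is positively homogeneous on this instance. So Algorithm 2.2 with $f=0$ gives $\|x_k\|=\|x_0\|\prod_{j<k}g(1-\theta_j)$, which tends to infinity because $\theta_j\to0$. □

## 4. The Weak and Strong Convergence Theorems

We now show that the examples of Section 3 mark the true limit of the algorithms. The Lyapunov function must remember the point at which $F$ was last evaluated. For $p\in H_1$ and constants $w,K\ge0$ and $\kappa\in\mathbb R$, put
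$$V(x,u,z)=\|x-p\|^2+w\|W\|^2+K\|e\|^2-\kappa\|u\|^2,$$
where
$$W=z+\sigma u-x,\qquad e=u-Fz .$$

**Lemma 4.1.** *Let $\tau,L>0$, $\sigma,\delta\in\mathbb R$ and $b\in(0,2)$ satisfy (C). There are constants $w,K,\kappa$ and $c>0$, depending only on these numbers, with the following property.*

*Let $F$ be $L$-Lipschitz, with $Fp=0$ and $\langle Fy,y-p\rangle\ge-\delta\|Fy\|^2$ for all $y$. Let $x,u,z$ be arbitrary, let $\langle x-p,d\rangle\ge\|d\|^2/b$, and set*
$$z'=x-d-\sigma u,\qquad u'=Fz',\qquad x'=x-d-\tau u' .$$
*Then*
$$V(x,u,z)\ge c\|x-p\|^2,\qquad V(x',u',z')\le V(x,u,z)-cR^2, \tag{4.1}$$
*where $R^2=w\|W\|^2+K\|e\|^2+\|u\|^2+\|u'\|^2+\|d\|^2$.*

*Proof.* Write $G=u'-u$. We have $\|x-d-p\|^2\le\|x-p\|^2-\|d\|^2/\nu$. Since $x-d=z'+\sigma u$, we also have
$$-2\langle x-d-p,u'\rangle\le2\delta\|u'\|^2+\sigma(\|G\|^2-\|u\|^2-\|u'\|^2).$$
Expanding $\|x'-p\|^2$ gives
$$\|x'-p\|^2-\tau\sigma\|u'\|^2\le\|x-p\|^2-\tau\sigma\|u\|^2-\frac{\|d\|^2}\nu-\tau m\|u'\|^2+\tau\sigma\|G\|^2. \tag{4.2}$$

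Suppose first that $2c_0:=\tau(m-\max\{0,4\sigma\})>0$. If $\sigma\le0$, drop the last term of (4.2). If $\sigma>0$, use $\|G\|^2\le2\|u\|^2+2\|u'\|^2$. In either case, $\|x-p\|^2+(\tau|\sigma|+c_0)\|u\|^2$ decreases by at least $c_0(\|u\|^2+\|u'\|^2)+\|d\|^2/\nu$. This proves (4.1) with $w=K=0$.

Now suppose that $0<m\le4\sigma$ and $LM<1$. By (2.3), there is $w\in(0,m/\tau)$ with
$$L^2(1/w+\nu)(Q+wP^2)<1 .$$
The number $N=\tau\sigma+w\sigma(\sigma+\tau)-\eta$ equals $Q+wP^2$ when $\eta=\tau(m-w\tau)/4$. We may therefore fix $\eta$ such that
$$0<4\eta<\tau(m-w\tau),\qquad N>0,\qquad NL^2(1/w+\nu)<1. \tag{4.3}$$
Let $\kappa=\tau\sigma(1+w)-2\eta$. We show that every sufficiently large $K$ works.

We first prove the decrease of $V$. At the new point, $e'=0$ and $W'=\tau u'+\sigma G$, so
$$\|W'\|^2=\tau^2\|u'\|^2+\sigma(\sigma+\tau)\|G\|^2+\tau\sigma(\|u'\|^2-\|u\|^2).$$
Combine this identity with (4.2) and with $2(\|u'\|^2-\|u\|^2)\le4\|u'\|^2-\|G\|^2$. Writing $S=w\|W\|^2+\|d\|^2/\nu+K\|e\|^2$, we get
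$$V(x',u',z')-V(x,u,z)\le-S-\big(\tau(m-w\tau)-4\eta\big)\|u'\|^2+N\|G\|^2. \tag{4.4}$$
Since $z'-z=-W-d$, we have $\|G\|\le L\|W\|+L\|d\|+\|e\|$. The Cauchy–Schwarz inequality yields
$$\|G\|^2\le(L^2/w+L^2\nu+1/K)\,S. \tag{4.5}$$
By (4.3), for large $K$ the right side of (4.4) is at most $-c_1(S+\|u'\|^2)$ with $c_1>0$. By (4.5) and $\|u\|\le\|u'\|+\|G\|$, the quantity $R^2$ is at most a constant multiple of $S+\|u'\|^2$. This proves the second inequality in (4.1).

It remains to bound $V$ from below. As $\sigma>0$ and $\|Fz\|\le L\|z-p\|$,
$$\|z-p+\sigma Fz\|^2\ge\Lambda\|Fz\|^2,\qquad\Lambda:=L^{-2}-2\sigma\delta+\sigma^2=L^{-2}+\sigma(m+\tau-\sigma).$$
From $w/L^2>N$, $m>w\tau$ and $0<\eta<\tau\sigma$, we find
$$w\Lambda>\tau\sigma(1+w)^2-\eta\ge(1+w)\max\{\kappa,0\}. \tag{4.6}$$
Since $z-p+\sigma Fz=(x-p)+W-\sigma e$, we have
$$\sqrt\Lambda\,\|u\|\le\|x-p\|+\|W\|+(\sigma+\sqrt\Lambda)\|e\|.$$
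Consequently,
$$\Lambda\|u\|^2\le\Big(1+\frac1w+\frac{(\sigma+\sqrt\Lambda)^2}K\Big)\big(\|x-p\|^2+w\|W\|^2+K\|e\|^2\big).$$
By (4.6), for large $K$ the term $\kappa\|u\|^2$ is at most $1-c_2$ times the last bracket, for some $c_2\in(0,1)$. Thus $V\ge c_2\|x-p\|^2$. □

For either algorithm and $p\in\Gamma$, put $z_{-1}=x_0$ and $z_k=x_k-d_k-\sigma u_k$. Let $V_k=V(x_k,u_k,z_{k-1})$, and let $R_k$ be the corresponding value of $R$, with $d=d_k$. By Lemma 2.3 and the Lipschitz continuity of $F$, there is a constant $C$ with
$$\big|V_k-\|x_k-p\|^2\big|\le CR_k^2,\qquad\|v_k\|+\|(I-U)x_k\|+\|(I-T)Ax_k\|\le CR_k. \tag{4.7}$$

**Theorem 4.1.** *Suppose that (C) holds. On every instance, Algorithm 2.1 generates a sequence $\{x_k\}$ that converges weakly to a point of $\Gamma$, and*
$$\sum_k\big(\|v_k\|^2+\|(I-U)x_k\|^2+\|(I-T)Ax_k\|^2\big)<\infty .$$

*Proof.* By Lemmas 2.3 and 4.1, $0\le V_{k+1}\le V_k-cR_k^2$. So $V_k$ converges and $\sum R_k^2<\infty$. By (4.7), the stated series converges and $\lim\|x_k-p\|$ exists for every $p\in\Gamma$. By (A4), all weak cluster points lie in $\Gamma$. Lemma 2.1 completes the proof. □

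**Theorem 4.2.** *Suppose that (C) holds and that $f$ is a contraction with any constant $q\in[0,1)$. On every instance, Algorithm 2.2 gives $v_k\to0$ and $x_k\to p$, where $p$ is the unique point of $\Gamma$ with*
$$\langle f(p)-p,x-p\rangle\le0\quad\text{for all }x\in\Gamma. \tag{4.8}$$

*Proof.* First, we show that $\Gamma$ is closed and convex. Under (C), either $\delta<0$ or $\delta<\sigma<1/L$. So we can choose $t$ with $\max\{\delta,0\}<t<1/L$. Let $y$ be a convex combination of fixed points of $U$. Inequality (1.1) is affine in the fixed point, so $\langle Fz,z-y\rangle\ge-\delta\|Fz\|^2$ for all $z$. The contraction principle gives $z$ with $z=y-tFz$. Then $(t-\delta)\|Fz\|^2\le0$, whence $y=z\in\mathrm{Fix}(U)$.

Thus $\mathrm{Fix}(U)$ is convex, and it is closed by continuity. Since $\beta_2<1$, the set $\mathrm{Fix}(T)$ is the intersection over $x$ of the closed convex sets defined by (1.1). Hence $\Gamma$ is closed and convex, and $p$ is the unique fixed point of the contraction $\operatorname{proj}_\Gamma\circ f$.

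Next, we estimate the effect of the viscosity step. Here $C$ denotes constants independent of $k$, and $E_k=1+\|x_k-p\|+R_k$. Lemma 4.1 gives
$$V(\bar x_k,Fz_k,z_k)\le V_k-cR_k^2 .$$
At the triple on the left, the vectors $W$, $e$ and $u$ have norm at most $CR_k$. Also $\|\bar x_k-x_k\|\le CR_k$. The viscosity step leaves $z_k$ unchanged. It adds $\theta_k(f(x_k)-\bar x_k)$ and $\theta_k(f(v_k)/\alpha-Fz_k)$ to the first two arguments, and both increments have norm at most $C\theta_kE_k$. Since $V$ is quadratic in those arguments,
$$V_{k+1}\le V_k-cR_k^2+2\theta_k\langle f(x_k)-x_k,x_k-p\rangle+C(\theta_kR_kE_k+\theta_k^2E_k^2).$$
By Young's inequality, the last term is at most $\frac c2R_k^2+C\theta_k^2(1+\|x_k-p\|^2+R_k^2)$. Moreover,
$$\langle f(x_k)-x_k,x_k-p\rangle\le-(1-q)\|x_k-p\|^2+\langle f(p)-p,x_k-p\rangle .$$
Using (4.7) and $\theta_k\to0$, we obtain, for all large $k$,
$$V_{k+1}\le\big(1-(1-q)\theta_k\big)V_k-\frac c4R_k^2+\theta_k\omega_k, \tag{4.9}$$
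where $\omega_k=2\langle f(p)-p,x_k-p\rangle+C\theta_k$. Since $V_k\ge c\|x_k-p\|^2$, we have $\omega_k\le\frac{1-q}2V_k+C$. So (4.9) shows that $\{V_k\}$ is bounded, and hence so are $\{x_k\}$ and $\{\omega_k\}$.

Finally, suppose that $R_{k_l}\to0$. By (4.7) and (A4), the weak cluster points of $\{x_{k_l}\}$ lie in $\Gamma$, so (4.8) gives $\limsup\omega_{k_l}\le0$. Lemma 2.2 applied to (4.9) now yields $V_k\to0$, and thus $x_k\to p$. Then (4.9) forces $R_k\to0$, and so $v_k\to0$. □

**Remark 4.1.** These theorems also solve problems in which both operators have constants $\ge1$. If $U$ and $T$ both satisfy (A2) and (A4), apply them on $H_1\times H_2$ to the operator $U\times T$, the linear map $(x,y)\mapsto Ax-y$, and the zero operator on $H_2$. Each iteration evaluates $U$ and $T$ once, and $\|A\|$ is not needed.

## 5. The Sharp Thresholds

Fix $b_k\equiv b\in(0,2)$. Call a pair $(\alpha,\lambda)$ *safe* if Algorithm 2.1 converges weakly to a solution on every instance and from every starting point. Define
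$$\Theta(b)=\max_{0\le t\le1}\,(1-t)\sqrt{\frac{t}{(1+2t)(1+\nu t)}},\qquad \nu=\frac b{2-b}.$$
This function is strictly decreasing, and $\Theta(1)\approx0.276$. For $\nu=0$ the maximum is attained at $t=1/4$, so $\sup_b\Theta(b)=\sqrt6/8$.

**Theorem 5.1.** *Let $\beta_1\ge1$, $\beta_2<1$ and $L>0$.*

(i) *If $\beta_1=1$ and $\lambda>0$, then $(\alpha,\lambda)$ is safe for some $\alpha>0$ if and only if $\lambda>2$.*

(ii) *A safe pair with $\alpha>0$ and $\lambda>0$ exists if and only if $\beta_1<1+\Theta(b)/L$. In that case one can take $\alpha\in(0,1)$.*

(iii) *A safe pair with $\alpha\lambda>0$ exists if and only if $\beta_1<1+2/L$.*

*The same statements hold for strong convergence of Algorithm 2.2, required for all admissible $f$ and $\{\theta_k\}$.*

*Proof.* Since $\delta\ge0$, we have $m\le2\sigma-\tau$. Hence $m\ge0$ forces $\sigma>0$ and $m<4\sigma$, and (D) holds whenever $m\le0$. In each case we verify (C) or (D), and then apply Theorems 3.1, 4.1 and 4.2.

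(i) Here $m=\alpha(\lambda-2)$, so (D) holds for $\lambda\le2$. For fixed $\lambda>2$, the number $M$ is proportional to $\alpha$, so (C) holds for small $\alpha$.

(ii) Put $\mu(t)=\sqrt{(1+\nu t)(2+1/t)}$, so that $\Theta=\max_{0<t<1}(1-t)/\mu(t)$.

Suppose that $\beta_1<1+\Theta/L$, and let $t$ be a maximizer. Choose $\sigma$ with
$$\frac{\beta_1-1}{1-t}<\sigma<\frac1{L\mu(t)} .$$
For $\tau=\sigma$ we have $m>t\sigma$, and the choice $w=t$ in (2.3) gives $M\le\sigma\mu(t)<1/L$. By continuity, (C) also holds for $\tau=\sigma+\alpha$ with small $\alpha>0$. Take $\lambda=\tau/\alpha$.

Conversely, let $\beta_1\ge1+\Theta/L$, $\alpha,\lambda>0$ and $m>0$. Then $\tau>\sigma$, and $t:=m/\sigma$ lies in $(0,1)$. For $0<w<m/\tau$ we have $w<t$, and therefore
$$\begin{aligned}(1+\nu w)\Big(P^2+\frac Qw\Big)&\ge\sigma^2(1+\nu w)\Big(\frac94+\frac{1-t/4}w\Big)\ge\sigma^2\,\frac{4-t}{4-w}\,\mu(w)^2\\&\ge\sigma^2\Big(\frac{1-t}{1-w}\Big)^2\mu(w)^2\ge\frac{\sigma^2(1-t)^2}{\Theta^2}.\end{aligned}$$
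By (2.3),
$$\Theta M\ge\sigma-m>2\sigma-\tau-m=\beta_1-1\ge\Theta/L .$$
So (D) holds.

(iii) If $\delta<1/L$, fix $\sigma\in(\delta,1/L)$ and let $\tau\downarrow0$. Then $m\to2(\sigma-\delta)>0$ and $M\to\sigma$, so (C) holds for small $\tau$. The corresponding parameters $\alpha=\tau-\sigma$ and $\lambda=\tau/\alpha$ are negative. If $\delta\ge1/L$ and $m>0$, then $M>\sigma>\delta\ge1/L$, so (D) holds. □

**Example 5.1.** Let $\beta_1=1$, $\lambda=3$ and $b=1$. Then $\tau=3\alpha$, $\sigma=2\alpha$ and $m=\alpha$, so (2.2) gives $M^2=112\alpha^2/3$. Both algorithms converge on every instance if $0<\alpha L<\sqrt{3/112}\approx0.164$. If $\alpha L>\sqrt{3/112}$, both can diverge in $\mathbb R^3$.

For $T=I$, the boundary case can be settled as well.

**Theorem 5.2.** *Let $\tau,\sigma,L>0$ and $\delta\ge0$. The following are equivalent.*

(a) *For every $L$-Lipschitz operator $F$ on a Hilbert space that has a zero $p$ with $\langle Fz,z-p\rangle\ge-\delta\|Fz\|^2$ for all $z$, every sequence satisfying (1.3) has $Fz_k\to0$.*

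(b) *$2\sigma>\tau+2\delta$ and*
$$\sigma^2+\sigma\tau+\frac{\sigma\tau^2}{2\sigma-\tau-2\delta}<\frac1{L^2}.$$

*Under (b), the sequences in (a) satisfy $\sum\|Fz_k\|^2<\infty$. Stepsizes satisfying (b) exist if and only if $\delta<1/L$.*

*Proof.* Condition (b) says that $m>0$ and $L^2B<1$. Then $m<4\sigma$ and $M\to\sqrt B$ as $b\downarrow0$, so (C) holds for small $b$. Lemma 4.1, applied with $d=0$, $u_k=Fz_{k-1}$ and $x_k=z_k+\sigma u_k$, gives $\sum\|Fz_k\|^2<\infty$.

Suppose that (b) fails. Take $\chi=m/\sigma\in(0,2)$ if $m>0$, and take $\chi>0$ small if $m\le0$. Choose $|\zeta|=1$ with $|1-\zeta|^2=\chi$, and put $\omega=\tau/(1-\zeta)-\sigma\bar\zeta$. Then
$$|\omega|^2=\frac{\tau^2}\chi+\sigma(\sigma+\tau)\ge\frac1{L^2},\qquad\operatorname{Re}\omega+\delta=\frac{\sigma\chi-m}2\ge0 .$$
So $Fz=z/\omega$ on $\mathbb C$ belongs to the class in (a). The sequence $z_k=\zeta^k\omega$ satisfies (1.3) and has $|Fz_k|=1$.

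Finally, (b) forces $\delta<\sigma<1/L$. For any such $\sigma$, it holds when $\tau$ is small. □

For $\delta=0$ and $\sigma=\tau$, condition (b) reduces to the familiar bound $\tau L<1/\sqrt3$.

The sharpness in Theorems 3.1 and 5.1 refers to the class (A1)–(A4), where $L$ is the Lipschitz constant of $I-U$ and $T$ is merely demicontractive. We do not determine the region for narrower classes, such as those in which $T$ is a metric projection.

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[2] H. Cui, F. Wang, Iterative methods for the split common fixed point problem in Hilbert spaces, Fixed Point Theory Appl. 2014 (2014), 78.

[3] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Probl. 29 (2013), 025011.

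[4] A. Wang, J. Zhao, Self-adaptive iterative algorithms for the split common fixed point problem with demicontractive operators, J. Nonlinear Var. Anal. 5 (2021), 573-587.

[5] Z. Li, M. Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, arXiv:1711.06785.

[6] Y. Yao, Y.C. Liou, J.C. Yao, Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction, Fixed Point Theory Appl. 2015 (2015), 127.

[7] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845-848.

[8] A. Mokhtari, A. Ozdaglar, S. Pattathil, A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach, Proc. AISTATS, 2020.

[9] J. Diakonikolas, C. Daskalakis, M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, Proc. AISTATS, 2021.

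[10] A. Böhm, Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions, Trans. Mach. Learn. Res., 2023.

[11] A. Alacaoglu, D. Kim, S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, Proc. ICML, 2024.

[12] G. Zhang, P. Poupart, Y. Yu, Optimality and stability in non-convex smooth games, J. Mach. Learn. Res. 23 (2022).

[13] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57-95.

[14] I. Anagnostides, I. Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, Proc. SOSA, 2022.

[15] A. Kharitenko, C.W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

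[17] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013), 942315.
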